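# Monotone ReLU Networks Cannot Always Be Made Certifiable, Even with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity and Lipschitz bounds are constraints on the gradient of a network, and both are hard to verify. The usual response is to replace the network by a model that is easier to verify. We prove that no efficient version of this strategy works in general, unless the polynomial hierarchy collapses. For every efficient way of guaranteeing monotonicity, there are tasks that a monotone one-hidden-layer ReLU network solves perfectly, but on which every guaranteed model of polynomial size has accuracy $1/2+o(1)$. An efficiently universal monotone architecture exists if and only if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, and the same is true of a complete function for monotone $\mathsf{P/poly}$. Under an exponential hypothesis, guaranteed models can need size $2^{\Omega(d)}$ on $d$ binary features, as a look-up table does. Finally, certifying the $\ell_1$ or $\ell_2$ Lipschitz constant of a one-hidden-layer network can lose any constant factor, however the network is retrained or redesigned.

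## 1 Introduction

We ask whether a ReLU network whose gradient obeys a constraint can be replaced by a small model that *provably* obeys it. For $f:[0,1]^d\to\mathbb R$, the constraints of interest are

$$\nabla f(x)\ge 0\qquad\text{or}\qquad \|\nabla f(x)\|_{p^*}\le 1\qquad\text{for almost every }x, \tag{1}$$

where $p^*$ is the exponent dual to $p$. The first says that $f$ is monotone, a common fairness and safety requirement. The second says that its local $\ell_p$ Lipschitz constant is at most one, which turns classification margins into robustness guarantees.

Jordan and Dimakis [17] encoded the set of gradients of a general position ReLU network as a mixed-integer program. Their algorithm, LipMIP, computes Lipschitz constants exactly, and the same encoding decides monotonicity. It can take exponential time, and they proved that even approximating the Lipschitz constant is hard. They also observed that the quality of fast estimators changes during training, and suggested that a scalable polynomial-time method may be possible.

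Hardness of verifying a *given* network leaves that possibility open, because we choose the networks that we deploy. We can regularize a network, distill it into a larger one, or use an architecture that satisfies (1) by construction. Much of the literature does this, supported by universal approximation theorems [1, 4, 26]. These theorems allow exponential size. Known size lower bounds concern particular architectures, so they leave room for a better design.

We prove a lower bound for all efficient designs at once. It concerns the existence of a small certified model, so unlimited data and training time do not help. Our contributions are the following.

- Unless the polynomial hierarchy collapses, every efficient monotone architecture is reduced to guessing on some tasks that a monotone network solves perfectly. That network has one hidden layer and is in general position. This is our main result (Theorem 3).
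- We give an exact condition for the existence of an efficiently universal monotone architecture, and of a complete monotone function (Theorem 1).
- Under an exponential hypothesis, the $2^d$ cost of a look-up table is optimal up to the constant in the exponent (Theorem 2).
- For one-hidden-layer networks, certification can lose any constant factor in the $\ell_1$ and $\ell_2$ Lipschitz constants, and any factor below $3$ in $\ell_\infty$ (Theorem 4).

## 2 Gradient Constraints and Certified Architectures

We order vectors coordinatewise and call $f$ monotone if $x\le x'$ implies $f(x)\le f(x')$. We write $L^p(f)$ for the $\ell_p$ Lipschitz constant of $f$ on $[0,1]^d$. A one-hidden-layer network has the form $c_0+\sum_i c_i\sigma(w_i^Tx+b_i)$, where $\sigma$ is the ReLU. It is in general position, in the sense of [17], when its hyperplanes are.

**Definition 1.** An **architecture** is a polynomial-time algorithm, possibly with polynomial advice, that maps a bit string $\theta$ and a rational point $x\in[0,1]^d$ to a rational number $g_\theta(x)$. The **size** of the model $g_\theta$ is the length of $\theta$. The architecture is **monotone** if every $g_\theta$ is monotone on $\{0,1\}^d$. It is **$\ell_p$-Lipschitz** if every $g_\theta$ is $1$-Lipschitz for $\|\cdot\|_p$.

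This covers networks with nonnegative weights, min-max networks, lattice models and norm-constrained networks. It also covers every sound verifier with efficiently checkable certificates. Let $\theta$ contain an arbitrary network and a certificate, such as a branch-and-bound proof from LipMIP. Output the network's value if the certificate is valid, and zero otherwise. Likewise, any polynomial-time upper bound $\widehat L$ on the Lipschitz constant gives the Lipschitz architecture $f/\widehat L(f)$.

**Definition 2.** A **task** is a pair $(\mu_+,\mu_-)$ of distributions on $[0,1]^d$. An example is a uniform label $y\in\{\pm1\}$ together with a point $x\sim\mu_y$. The **accuracy at margin** $\rho\ge0$ is

$$\operatorname{acc}_\rho(g)=\Pr[\,y\,g(x)>\rho\,].$$

For a $1$-Lipschitz model this is the certified accuracy at radius $\rho$. All our tasks can be sampled by polynomial-size circuits.

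Our main assumption is $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. It says that unsatisfiable formulas cannot be recognized by nondeterministic circuits of polynomial size. If it fails, the polynomial hierarchy collapses to its third level [30]. The next lemma turns an accurate certified model into a proof of unsatisfiability.

**Lemma 1.** *Fix an architecture and a set of formulas of encoding length $N$. Suppose each formula $\phi$ determines a task and a rational margin $\rho$, which can be sampled and computed from $\phi$ by a circuit of size $\operatorname{poly}(N)$. Assume the following.*

1. *If $\phi$ is satisfiable, there is a coupling $(x_+,x_-)$ of $\mu_+$ and $\mu_-$ under which $g_\theta(x_+)-g_\theta(x_-)\le2\rho$ always holds, for every $\theta$.*
2. *If $\phi$ is unsatisfiable, some model of size at most $s$ has $\operatorname{acc}_\rho\ge\frac12+\epsilon$.*

*Then a nondeterministic circuit of size $\operatorname{poly}(N,s,1/\epsilon)$ accepts exactly the unsatisfiable formulas of the set.*

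## 3 Monotone Functions and Universal Architectures

We begin with binary features. A *monotone projection* of a Boolean function is obtained by replacing each input with a variable or a constant.

**Theorem 1.** *The following are equivalent.*

- *(a) $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*
- *(b) Some monotone architecture represents, by its sign and with models of size $\operatorname{poly}(s)$, every monotone function on $\{0,1\}^d$ that has a Boolean circuit of size $s\ge d$.*
- *(c) There is a family $(M_N)$ of monotone functions with polynomial-size circuits such that every function in (b) is a monotone projection of some $M_N$ with $N\le\operatorname{poly}(s)$.*

The circuits in this statement may use negations. Monotone circuits with extra gates from an efficiently computable monotone family form a monotone architecture. So, unless the hierarchy collapses, no such gates make up for the loss of negation.

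A stronger assumption determines the worst-case cost. We use the following nonuniform, nondeterministic form of the Exponential Time Hypothesis; compare [6].

**Hypothesis E.** For some $C,\beta>0$, the unsatisfiable 3-CNF formulas with $n$ variables and at most $Cn$ clauses cannot be recognized by nondeterministic circuits of size $O(2^{\beta n})$.

**Theorem 2.** *Assume Hypothesis E. For every monotone architecture there is $\delta>0$ such that the following holds for infinitely many $d$. Some task on $\{0,1\}^d$ is classified perfectly by a monotone function with a circuit of size $d^{O(1)}$, while every model of size at most $2^{\delta d}$ has $\operatorname{acc}_0\le\frac12+2^{-\delta d}$.*

A truth table has size $2^d$, and its monotonicity can be checked in time polynomial in that size. The order of the exponent is therefore optimal.

**Points and lines:** We split an assignment to a formula into two random shares $a$ and $b$. Positive examples encode $a$ and negative examples encode $b$. If the formula is satisfiable, the two classes can be coupled so that $x_+\le x_-$, and no monotone model beats guessing.

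The difficulty is to separate the classes by an *efficient* monotone function when the formula is unsatisfiable. For this we encode $a$ in points of finite planes, and $b$ in the slopes of lines. Suppose a set contains the point and is contained in the line. Either it has one element and reveals the point, or it has at least two and reveals the line. With an erasure code, any input then determines the only possible value of one of the two shares, and this suffices.

## 4 Uncertifiability with One Hidden Layer

The separating function above performs Gaussian elimination. One could still hope that the simple networks used in practice always have certifiable replacements. Our main theorem rules this out at the smallest nontrivial depth.

**Theorem 3.** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. There is an absolute constant $C$ such that, for every monotone architecture and every $c>0$, there are infinitely many $d$ with a task on $\{0,1\}^d$ and a network $f$ satisfying the following.*

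1. *$f$ is a one-hidden-layer ReLU network in general position, of encoding size at most $d^C$.*
2. *$f$ is monotone on $[0,1]^d$, and $\operatorname{acc}_{1/2}(f)=1$.*
3. *Every model of size at most $d^c$ has $\operatorname{acc}_0\le\frac12+d^{-c}$.*

These tasks are easy without the constraint, since a decreasing function of $\sum_jx_j$ separates the classes. Nor is monotonicity itself the obstacle, since $f$ is monotone. The loss of accuracy comes entirely from requiring a guarantee.

**Paying for a decrease with violations:** We build a polynomial of constant degree,

$$F=U\,\omega-D\,(1-\omega)-\gamma\,\psi(\omega). \tag{2}$$

The increasing function $\omega$ equals $0$ on positive examples and $1$ on negative ones. The increasing function $U$ counts small sets of coordinates on which the input lies below no negative example. The decreasing function $D$ counts those on which it lies above no positive example.

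The last term of (2) separates the classes, and it must decrease at intermediate values of $\omega$. At those values, an input with few violations would reveal a good assignment to the formula. If the formula is unsatisfiable there are therefore many violations, and the first two terms outweigh the decrease. The following lemma converts $F$ into a network.

**Lemma 2.** *Fix $k$. Let $P$ be a polynomial of degree at most $k$ with $|P|\le B$ on $[0,1]^d$, where $B\ge1$, and let $0<\epsilon<1$. There is a one-hidden-layer ReLU network $f$ in general position, of encoding size $(dB/\epsilon)^{O_k(1)}$, such that $|f-P|\le\epsilon$ on the cube and $\|\nabla f-\nabla P\|_1\le\epsilon$ almost everywhere on it.*

## 5 Certifying Local Lipschitz Constants

The polynomial (2) also yields lower bounds for the second constraint in (1), including the two constants computed by LipMIP.

**Theorem 4.** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. Let $p\in\{1,2\}$ and $K\ge1$, or let $p=\infty$ and $1\le K<3$. For every $\ell_p$-Lipschitz architecture and every $c>0$, there are infinitely many $d$ with a task, a radius $\rho>0$ and a network $f$ satisfying the following.*

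1. *$f$ is a one-hidden-layer ReLU network in general position, of encoding size $d^{O_K(1)}$.*
2. *$L^p(f)\le1$ and $\operatorname{acc}_{K\rho}(f)=1$.*
3. *Every model of size at most $d^c$ has $\operatorname{acc}_\rho\le\frac12+d^{-c}$.*

The exact Lipschitz constant of $f$ thus certifies every example at radius $K\rho$. An efficient bound certifies barely half of them at radius $\rho$, whichever small model it is applied to.

**Extensions:** Theorem 1 has a uniform counterpart. A propositional proof system is *optimal* if its shortest proofs are at most polynomially longer than those of any other system. Whether one exists is open.

**Theorem 5.** *Assume that the acceptance probability of a Boolean circuit can be estimated within $1/10$ in deterministic polynomial time. Then the following are equivalent.*

- *An optimal propositional proof system exists.*
- *Some monotone family in $\mathsf P$ has every monotone family in $\mathsf P$ as a monotone projection of polynomial size.*

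## 6 Related Work

**Hardness of Verification:** Computing or approximating the Lipschitz constant of a given network is hard [10, 17, 28]. Wang et al. [29] show that it is hard to *construct* an approximation that can be verified by interval analysis. These results are compatible with the existence of small certifiable replacements. Degwekar et al. [7] give tasks whose robust classifiers are inefficient or hard to learn. In our tasks a small classifier with the desired property exists, and learning plays no role.

**Certified Architectures:** Monotonicity can be enforced by design [13, 26] or checked by mixed-integer programming [20]. Lipschitz bounds can be enforced by design [1] or obtained from relaxations [8]. Limitations of particular Lipschitz designs appear in [15, 31]. The closest result to Theorem 3 is that of Mikulincer and Reichman [21]. They show that threshold networks with nonnegative weights can need exponential size for efficiently computable monotone functions. Their bound is unconditional and applies to one architecture. Ours is conditional and applies to all efficient architectures.

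**Related Theoretical Work:** Razborov [25] and Tardos [27] showed that monotone circuits do not efficiently compute all monotone functions in $\mathsf P$. See [12] for monotone complexity classes and [22] for stronger monotone gates. Optimal proof systems are known to give complete problems for semantic classes [18]. That argument, with the slice construction of Berkowitz [5], gives the easy directions of Theorems 1 and 5. To our knowledge the converses are new. A black-box relative of our results is the lower bound for distribution-free monotonicity testing [14].

**Borrowed Techniques:** Splitting a witness into separately samplable views comes from zero-knowledge proofs [16]. The point-line correlation is the field version of the Popescu–Rohrlich box [23]. Encoding constraints by sets of allowed local assignments is standard in monotone lifting theorems [11]. Appendix D uses a self-composition in the style of [2], and a smoothed Lovász extension.

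## 7 Conclusion and Future Work

Exact methods such as LipMIP can certify networks for which no efficient method certifies any small substitute. For monotonicity the gap is between perfect accuracy and guessing, and it already occurs with one hidden layer.

Our tasks are worst-case constructions, and the exponent $C$ in Theorem 3 is large. We do not know whether the theorem holds for uniformly distributed inputs. For one-hidden-layer networks, it also remains to determine how fast the factor in Theorem 4 grows with $d$, and whether it is unbounded for $\ell_\infty$.

## 8 Broader Impact

Monotonicity is often required of models that make decisions about people. Our results show that a model can meet this requirement even though no small, accurate model can pass a given efficient audit. Failure to find a certified model is therefore not evidence, by itself, that the requirement conflicts with the data.

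# Appendix

## A General Lemmas

### A.1 Proof of Lemma 1

If $\phi$ is satisfiable, a coupled pair cannot have both $g_\theta(x_+)>\rho$ and $g_\theta(x_-)<-\rho$. Hence $\operatorname{acc}_\rho(g_\theta)\le\frac12$ for every $\theta$.

There are at most $2^{N+s+1}$ pairs $(\phi,\theta)$ with $|\theta|\le s$. Draw $O((N+s)/\epsilon^2)$ independent seeds for the sampler. By Hoeffding's inequality and a union bound, some fixed list of seeds estimates $\operatorname{acc}_\rho(g_\theta)$ within $\epsilon/3$ for all these pairs simultaneously.

Build this list and the architecture's advice into a circuit. The circuit guesses $\theta$ and accepts if the estimate exceeds $\frac12+\frac\epsilon2$. It accepts every unsatisfiable formula of the set and no satisfiable one. ∎

### A.2 Proof of Lemma 2

Every coefficient of $P$ is $O_k(B)$. To see this, set the variables outside the given monomial to zero, and use equivalence of norms on polynomials of degree at most $k$ in $k$ variables. Next apply the identity

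$$x_{j_1}\cdots x_{j_\ell}=\frac1{2^\ell\,\ell!}\sum_{e\in\{\pm1\}^\ell}e_1\cdots e_\ell\,(e_1x_{j_1}+\dots+e_\ell x_{j_\ell})^\ell .$$

It gives $P=c_0+\sum_ic_i(w_i^Tx)^{\ell_i}$ with $O_k(d^k)$ terms, where $|c_i|=O_k(B)$, $\ell_i\le k$ and $0<\|w_i\|_1\le k$.

Replace each power by its piecewise linear interpolant on $[-k-1,k+1]$, with mesh $\eta<1$. Values and derivatives change by $O_k(\eta)$. Each interpolant is a constant plus a linear combination of ReLUs. The ReLU with knot $-k-1$ is active on the whole cube, and all the others have coefficients $O_k(\eta)$. The resulting network has value and gradient error $O_k(d^kB\eta)$.

Now perturb all its parameters by a sufficiently small inverse-polynomial amount, so that preactivations on the cube change by less than $\eta/2$. At a given $x$, at most one neuron of each interpolant changes state, and it is not the always-active one. The errors therefore remain $O_k(d^kB\eta)$. Choose $\eta$ to make them at most $\epsilon$.

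For $H$ neurons, general position follows from the nonvanishing of at most $2^H$ nonzero determinantal polynomials in the parameters, each of degree at most $d+1$. By the Schwartz–Zippel lemma, some allowed perturbation achieves this with rational parameters of polynomial bit length. ∎

## B Universal Architectures

### B.1 The construction

We identify sets with their indicator vectors. Let $\phi$ be a 3-CNF formula with $n$ variables and $m$ clauses. For $a\in\mathbb F_2^n$, let $a_i$ be its restriction to the variables of clause $i$. Let $R_i$ be the set of local assignments that satisfy this clause.

Fix a field $\mathbb F$ of characteristic two and an $\mathbb F_2$-linear map $E:\mathbb F_2^n\to\mathbb F^{4n}$ such that any $2n$ coordinates of $E(a)$ determine $a$. We can take $\mathbb F=\mathbb F_8$, since a random map fails with probability at most $2^n\cdot2^{4n}\cdot8^{-2n}<1$. The map depends only on $n$ and serves as advice.

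An input $z$ consists of a set of local assignments for each clause, and $4n$ *cells*, each a subset of $\mathbb F^2$. For $\mathbb F_8$, its length satisfies $256n\le d\le256n+8m$. With independent uniform $a,b\in\mathbb F_2^n$ and $u,v\in\mathbb F^{4n}$, define the task as follows.

| | clause $i$ | cell $j$ |
|---|---|---|
| $x_+(a,u)$ | $\{a_i\}$ | $\{(E(a)_j,\ u_j)\}$ |
| $x_-(b,v)$ | $b_i+R_i$ | $\{(s,\ E(b)_js+v_j):s\in\mathbb F\}$ |

**Claim B.1.** *If $\phi$ is satisfiable, there is a coupling with $x_+\le x_-$. If $\phi$ is unsatisfiable, no positive example lies below a negative example.*

*Proof.* Given a satisfying assignment $w$, put $b=a+w$ and $v_j=u_j+E(a)_jE(b)_j$. Then $(b,v)$ is uniform, each point lies on its line, and $a_i\in b_i+R_i$. Conversely, $x_+(a,u)\le x_-(b,v)$ implies that $a+b$ satisfies every clause. ∎

Call a cell *open* if it has at least two points, and *closed* otherwise. Let $T(z)=1$ if at least $2n$ cells are open, and $T(z)=0$ otherwise. Define

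$$G_\phi(z)=\begin{cases}\mathbf 1[\text{some positive example satisfies }x_+\le z]&\text{if }T(z)=0,\\ \mathbf 1[\text{no negative example satisfies }z\le x_-]&\text{if }T(z)=1.\end{cases}$$

**Claim B.2.** *$G_\phi$ is computable in polynomial time given $E$. It equals $1$ on positive examples and $0$ on negative examples. If $\phi$ is unsatisfiable, it is monotone.*

*Proof.* Suppose $T(z)=0$. If $x_+(a,u)\le z$, each closed cell $j$ consists of one point, whose first coordinate is $E(a)_j$. There are more than $2n$ such cells, so Gaussian elimination finds the only candidate for $a$, or shows that there is none. Given $a$, the remaining conditions are checked separately for each clause and cell.

Suppose $T(z)=1$. If $z\le x_-(b,v)$, each open cell $j$ determines the slope $E(b)_j$. We find and check the only candidate for $b$ in the same way.

Positive examples have $T=0$ and negative examples have $T=1$, which gives the stated values.

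Both branches of the definition are monotone, and so is $T$. A pair $z\le z'$ with $G_\phi(z)=1$ and $G_\phi(z')=0$ must therefore have $T(z)=0$ and $T(z')=1$. Then $x_+\le z\le z'\le x_-$ for some examples, and $\phi$ is satisfiable by Claim B.1. ∎

### B.2 Proof of Theorem 1

(a) ⇒ (c). Monotonicity of a Boolean circuit is a $\mathsf{coNP}$ property. By (a), it has certificates that are checked by polynomial-size circuits. Let $k=\operatorname{poly}(s)$ bits suffice to encode a circuit $Q$ of size at most $s$ together with a certificate.

Define $M$ on $2k$ control bits and $s$ data bits $x$. It outputs $0$ if the control weight is below $k$, and $1$ if it is above $k$. At weight $k$, it outputs $Q(x)$ if the control bits are a valid encoding of a certified $Q$ followed by the complement of that encoding. Otherwise it outputs $0$.

Distinct control strings of weight $k$ are incomparable, so $M$ is monotone. Fixing the control bits gives each required projection.

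(c) ⇒ (b). Let $\theta$ list the substitutions of a monotone projection, and output $2M_N-1$. Malformed strings give the zero function.

(b) ⇒ (a). Apply Lemma 1 with $\rho=0$ and $\epsilon=\frac12$. Claim B.1 gives its first hypothesis. Claim B.2 and (b) give the second, with polynomial $s$. ∎

### B.3 Proof of Theorem 2

For the formulas in Hypothesis E, we have $256n\le d\le(256+8C)n$. Suppose the conclusion fails for some $\delta$. By Claim B.2, for all large $n$, every unsatisfiable formula then has a model of size at most $2^{\delta d}$ with accuracy above $\frac12+2^{-\delta d}$.

Claim B.1 and Lemma 1 give nondeterministic circuits of size $2^{O(\delta n)}\operatorname{poly}(n)$. The implied constant depends only on $C$ and the architecture. For small enough $\delta$, this contradicts Hypothesis E. ∎

### B.4 Proof of Theorem 5

We use the following characterization [19]. An optimal proof system exists if and only if some proof system has polynomial-size proofs for every polynomial-time constructible sequence of tautologies.

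Suppose such a system exists. For a monotone family in $\mathsf P$, the tautologies asserting that its circuits are monotone are polynomial-time constructible. Use their proofs as the certificates in the construction of $M$ in Section B.2. The resulting family lies in $\mathsf P$ and is complete.

Conversely, let $(M_N)$ be complete. In Section B.1, take $E$ to be a Reed–Solomon code over a field of size $O(n)$, which makes the construction uniform. Define a refutation of $\phi$ to be either an exhaustive check of all assignments, or a monotone projection of some $M_N$ whose estimated accuracy on the task is at least $3/4$. By assumption, this is checkable in polynomial time. It is sound by Claim B.1.

Let $(\phi_n)$ be a polynomial-time constructible sequence of unsatisfiable formulas. After padding with unused inputs so that the input length determines $n$, the functions $G_{\phi_n}$ form a monotone family in $\mathsf P$. Completeness gives polynomial-size projections of accuracy one, and hence short refutations. Tautologies reduce to unsatisfiable 3-CNFs in polynomial time, so the characterization applies. ∎

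## C One Hidden Layer

### C.1 Preliminaries

We use the PCP theorem [3] with parallel repetition [24], in the bounded-degree form of [9].

**Gap theorem.** *There are constants $k,\Delta$ and $r\ge2$, and a polynomial-time reduction from a 3-CNF $\phi$ to a system of $m$ constraints on Boolean variables, with the following properties.*

- *Each constraint involves $k$ distinct variables and has exactly $r$ satisfying assignments.*
- *Each constraint shares variables with at most $\Delta$ constraints, itself included.*
- *If $\phi$ is satisfiable, so is the system. Otherwise, every assignment satisfies at most $m/25$ constraints.*

The constraints are the edges of the repeated clause-variable game, with answers written in binary. By taking disjoint copies, we may assume $m\ge\max(5,|\phi|)$.

Put $q=2^k$, and identify $\mathbb F_2^k$ linearly with $\mathbb F_q$. As before, $a_i\in\mathbb F_q$ is the restriction of an assignment $a$ to constraint $i$, and $R_i\subseteq\mathbb F_q$ is the satisfying set. Write $i\sim i'$ if the two constraints share a variable. In particular, $i\sim i$.

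### C.2 A monotone polynomial

An input is an $m\times m$ array of cells, each a subset of $\mathbb F_q^2$. Thus $d=q^2m^2$. With independent uniform assignments $a,b$ and uniform $u_{ij},v_{ij}\in\mathbb F_q$, define the task by

$$(x_+)_{ij}=\{(a_i,u_{ij})\},\qquad (x_-)_{ij}=\{(s,\ b_js+v_{ij}):s\in b_i+R_i\}.$$

Put $t=(r-1)m^2$ and $\gamma=10^{-9}$. Positive examples have $m^2$ ones, and negative examples have $m^2+t$.

**Proposition C.1.** *If $\phi$ is satisfiable, there is a coupling with $x_+\le x_-$, and hence with $\|x_+-x_-\|_1=t$. If $\phi$ is unsatisfiable, there is a polynomial $F$ of degree at most $5q^2$ such that*

$$F(x_+)=0,\qquad F(x_-)=-\frac\gamma{24},\qquad 0\le\partial_lF\le\frac{7\Delta}{m^2}\ \text{ on }[0,1]^d,$$

*for all examples $x_\pm$ and all coordinates $l$.*

For the first statement, take a satisfying assignment $w$ and put $b=a+w$ and $v_{ij}=u_{ij}+a_ib_j$. Then $(b,v)$ is uniform and $x_+\le x_-$. From now on, assume that $\phi$ is unsatisfiable.

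Let $z\in\{0,1\}^d$, and let $S$ be a set of cells.

- $z$ is *too large on $S$* if no negative example has $z_S\le(x_-)_S$.
- $z$ is *too small on $S$* if no positive example has $(x_+)_S\le z_S$.

In either case we say that $S$ is *violated*. A superset of a violated set is violated.

For an ordered pair $i\sim i'$, choose $j_1,\dots,j_4$ independently and uniformly in $[m]$, and set

$$S_{ii'}=\{(i,j_1),\ (j_2,i),\ (i',j_3),\ (j_4,i')\}.$$

Define

$$U(z)=\frac1m\sum_{i\sim i'}\Pr[z\text{ is too large on }S_{ii'}],\qquad D(z)=\frac1m\sum_{i\sim i'}\Pr[z\text{ is too small on }S_{ii'}].$$

Let $\omega(z)$ be the fraction of open cells, that is, of cells with at least two points. Then $U$ and $\omega$ are nondecreasing, $D$ is nonincreasing, and $0\le U,D\le\Delta$.

**Claim C.2.** *If $z\in\{0,1\}^d$ and $\frac19\le\omega(z)\le\frac89$, then $U(z)+D(z)\ge4\cdot10^{-10}$.*

*Proof.* Let $I$ be the set of rows with fewer than $m/100$ closed cells. Let $J$ be the set of columns with fewer than $m/100$ open cells. Put $\alpha=|I|/m$ and $\beta=|J|/m$.

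Counting open cells gives $0.99\alpha\le\frac89$, and counting closed cells gives $0.99\beta\le\frac89$. So $\alpha,\beta\le0.9$. Every cell of $I\times J$ is open or closed, so $\alpha\beta\le(\alpha+\beta)/100$. Hence $\min(\alpha,\beta)\le0.02$. At least $0.08m$ indices therefore lie outside $I\cup J$. Call these indices *exposed*.

For each exposed $i$, independently choose a uniform closed cell $c_i$ in row $i$ and a uniform open cell $o_i$ in column $i$. Say that an ordered pair $i\sim i'$ of exposed indices *fails* if $\{c_i,o_i,c_{i'},o_{i'}\}$ is violated. Discard the first index of each failing pair.

Let $i$ be a remaining index. The pair $(i,i)$ does not fail, so $z$ lies between a positive and a negative example on $\{c_i,o_i\}$. Thus $c_i$ contains exactly one point, whose first coordinate we call $\hat a_i$. The points of $o_i$ lie on a unique nonvertical line, whose slope we call $\hat b_i$. Put $w_i=\hat a_i+\hat b_i$.

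Now let $i\sim i'$ be remaining indices, possibly equal. On their chosen cells, $z$ lies between examples generated by some assignments $a$ and $b$. This forces $\hat a_i=a_i$ and $\hat b_i=b_i$, and likewise for $i'$. The point of $c_i$ belongs to a cell in row $i$ of the negative example, so $w_i=a_i+b_i\in R_i$. Moreover, $w_i$ and $w_{i'}$ are both restrictions of $a+b$, so they agree on shared variables.

The local assignments $w_i$ therefore extend to one assignment that satisfies all remaining constraints. At most $0.04m$ indices remain. So at least $0.04m$ pairs fail, for every outcome of the random choices.

For $i\ne i'$, the four chosen cells have the law of $S_{ii'}$ conditioned on an event of probability at least $10^{-8}$. Hence

$$\Pr[(i,i')\text{ fails}]\le10^8\,\Pr[S_{ii'}\text{ is violated}].$$

For $i=i'$, the same bound follows by conditioning only the first two cells of $S_{ii}$, because violations pass to supersets. Summing over pairs gives $0.04m\le10^8\,m\,(U(z)+D(z))$. ∎

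*Proof of Proposition C.1.* Outside the range in Claim C.2, we have $\omega(1-\omega)<\frac19$. So every Boolean point satisfies

$$U+D\ge\gamma\left(\omega(1-\omega)-\tfrac19\right).$$

Extend $U$, $D$ and $\omega$ multilinearly. Their values at $x\in[0,1]^d$ are their expectations at a Boolean vector $Z$ with independent coordinates and mean $x$. This preserves their ranges and their monotonicity. Since $\omega(Z)$ averages $m^2$ independent indicators, its variance is at most $1/(4m^2)<\frac1{72}$. Taking expectations gives

$$U+D\ge\gamma\left(\omega(1-\omega)-\tfrac18\right)\qquad\text{on }[0,1]^d. \tag{3}$$

Let $\psi(s)=s^2/2-s^3/3-s/8$, so that $\psi'(s)=s(1-s)-\frac18$. Define $F$ by (2). The degrees of $U$ and $D$ are at most $4q^2$, and that of $\omega$ is at most $q^2$. Hence $\deg F\le5q^2$.

A positive example has $\omega=0$ and $D=0$, so $F=0$. A negative example has $\omega=1$ and $U=0$, so $F=-\gamma\psi(1)=-\gamma/24$.

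Finally,

$$\partial_lF=\omega\,\partial_lU+(1-\omega)(-\partial_lD)+\big(U+D-\gamma\psi'(\omega)\big)\,\partial_l\omega .$$

All three terms are nonnegative, the last by (3). A given cell can occupy a given position of $S_{ii'}$ for at most $\Delta$ pairs $(i,i')$, each time with probability $1/m$. Hence $|\partial_lU|,|\partial_lD|\le4\Delta/m^2$. Also $\partial_l\omega\le1/m^2$. Thus $\partial_lF\le(4\Delta+2\Delta+1)/m^2\le7\Delta/m^2$. ∎

### C.3 Proof of Theorem 3

For unsatisfiable $\phi$, put $\epsilon=1/(8d)$ and apply Lemma 2 to

$$P=1+\frac{48}\gamma F+2\epsilon\sum_lx_l .$$

The degree of $P$ and its supremum on the cube are bounded by absolute constants. The resulting network has $\partial_lf\ge\epsilon$ almost everywhere, so it is monotone. On every example, $|f(x)-y|\le\frac14+\epsilon<\frac12$. This proves items 1 and 2.

Suppose item 3 holds for these tasks in only finitely many dimensions. Since $|\phi|\le d\le\operatorname{poly}(|\phi|)$, every sufficiently long unsatisfiable formula then has a polynomial-size model with accuracy at least $\frac12+1/\operatorname{poly}(|\phi|)$. For satisfiable formulas, Proposition C.1 gives a coupling with $g_\theta(x_+)\le g_\theta(x_-)$. Lemma 1 yields $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, a contradiction. ∎

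## D Proof of Theorem 4

It suffices to associate with $\phi$ an efficiently samplable task of polynomial dimension and a rational $\rho\ge\frac16$ such that the following hold for a constant $K'>K$.

- If $\phi$ is satisfiable, the classes have a coupling at $\ell_p$ distance at most $2\rho$.
- If $\phi$ is unsatisfiable, some polynomial $P$ of constant degree has $L^p(P)\le1$ and $yP(x)\ge K'\rho$ on all examples.

Such a $P$ changes sign, so it is bounded on the cube by the dimension. Apply Lemma 2 with a small constant $\epsilon$ and divide by $1+\epsilon$. This gives items 1 and 2. Item 3 follows from Lemma 1, as in Section C.3.

We start from Proposition C.1. We also use the fact that Bernstein polynomials converge uniformly and preserve bounds on the range, monotonicity and Lipschitz constant.

### D.1 The $\ell_1$ norm

For unsatisfiable $\phi$, put $\kappa=2/(7\Delta(r-1))$ and

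$$h(x)=\frac{\sum_lx_l-m^2}{t}-\kappa F(x).$$

Then $|\partial_lh|\le1/t$. The value of $h$ is $0$ on positive examples and $\lambda:=1+\kappa\gamma/24>1$ on negative examples. In particular, $|h|\le d/t\le q^2$ on the cube.

Let $\chi$ be a Bernstein polynomial that approximates $\min(1,\max(0,s/\lambda))$ within $\eta$ on $[-q^2,q^2]$. Put $H_1=\chi\circ h$, and define $H_\ell:[0,1]^{d^\ell}\to[0,1]$ recursively by

$$H_\ell(x^1,\dots,x^d)=H_1\big(H_{\ell-1}(x^1),\dots,H_{\ell-1}(x^d)\big).$$

By the chain rule, every partial derivative of $H_\ell$ is at most $1/R$ in absolute value, where $R=(\lambda t)^\ell$.

Compose the tasks in the same way, for every $\phi$. Let $\nu_0^1=\mu_+$ and $\nu_1^1=\mu_-$. To sample $\nu_e^\ell$, draw $z\sim\nu_e^1$ and then draw block $j$ independently from $\nu_{z_j}^{\ell-1}$. The new positive and negative classes are $\nu_0^\ell$ and $\nu_1^\ell$.

If $\phi$ is satisfiable, these classes have a coupling at Hamming distance $t^\ell$. To obtain it, couple the outer strings, use identical blocks where they agree, and couple the other $t$ blocks recursively.

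If $\phi$ is unsatisfiable, let $\eta_\ell$ be the largest value of $|H_\ell-e|$ on the support of $\nu_e^\ell$, over $e\in\{0,1\}$. Since $L^\infty(H_1)\le q^2$, we have $\eta_1\le\eta$ and $\eta_\ell\le\eta+q^2\eta_{\ell-1}$. For fixed $\ell$, choose a constant $\eta$ with $\eta_\ell\le\frac14$. Then $H=\frac12-H_\ell$ has constant degree, and

$$|H|\le\tfrac12,\qquad|\partial_lH|\le1/R,\qquad yH(x)\ge\tfrac14\ \text{ on examples}. \tag{4}$$

Take $P=RH$ and $\rho=t^\ell/2$. The ratio of the margin to $\rho$ is at least $\lambda^\ell/2$, which exceeds $K$ for a large constant $\ell$.

### D.2 The $\ell_2$ norm

Keep the task and the polynomial $H$ of Section D.1. Put $B=q^{2\ell}$, and define

$$\tau_l=x_l(1-x_l),\qquad Q(x)=\frac1R\sum_l\tau_l^2,\qquad s(x)_l=3x_l^2-2x_l^3 .$$

On the cube, $0\le Q\le d^\ell/R\le B$. Let

$$P(x)=\frac{\sqrt R}{7}\,H(s(x))\left(1-\frac{Q(x)}B\right)^{B}.$$

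We have $\partial_ls_l=6\tau_l$ and $|\partial_lQ|\le2\tau_l/R$. Also $(1-Q/B)^{B-1}\le e^{-Q/2}$, because $B\ge2$. By (4), it follows that $|\partial_lP|\le\tau_le^{-Q/2}/\sqrt R$. Therefore

$$\|\nabla P\|_2^2\le Qe^{-Q}\le1 .$$

At Boolean points, $s(x)=x$ and $Q=0$, so the margin is at least $\sqrt R/28$. Take $\rho=\lceil t^{\ell/2}\rceil/2$. The coupling has $\ell_2$ distance at most $2\rho$. The ratio of the margin to $\rho$ is at least $\lambda^{\ell/2}/28$, which again exceeds $K$ for large $\ell$.

### D.3 The $\ell_\infty$ norm

Write $z_+,z_-$ for the examples of Section C.2, and define the new task coordinatewise by

$$x_+=\tfrac13+\tfrac23z_+,\qquad x_-=\tfrac23z_- .$$

If $z_+\le z_-$, each pair of coordinates is $(\frac13,0)$, $(\frac13,\frac23)$ or $(1,\frac23)$. A satisfiable formula thus gives a coupling at distance $\frac13$, and we take $\rho=\frac16$.

Let $\phi$ be unsatisfiable. The range of $F$ lies in a fixed interval. Composing $F$ with a fixed nondecreasing Bernstein polynomial gives a monotone polynomial $G:[0,1]^d\to[0,1]$ with $G(z_+)\ge1-\eta$ and $G(z_-)\le\eta$. Both its degree and $L^\infty(G)$ are bounded in terms of $\eta$ alone.

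Let $\xi:[-1,1]\to[0,1]$ be a nondecreasing polynomial that is within $\eta'$ of $\mathbf 1[s>0]$ whenever $|s|\ge\eta'$. Applying $\xi$ coordinatewise, define

$$P(x)=\int_0^1G\big(\xi(x-s\mathbf 1)\big)\,ds-\frac12 .$$

This is a monotone polynomial of constant degree. By the fundamental theorem of calculus,

$$\|\nabla P(x)\|_1=\sum_l\partial_lP(x)=G(\xi(x))-G(\xi(x-\mathbf 1))\le1 .$$

Suppose first that $\xi$ were the exact step function. At $x_+$, the argument of $G$ would be $\mathbf 1$ or $z_+$ for almost every $s$, and the integrand would be at least $1-\eta$. At $x_-$, the argument would be $z_-$ or $\mathbf 0$, and the integrand would be at most $\eta$.

Each example has only two distinct coordinate values. Using $\xi$ in place of the step function therefore changes the integral by at most $(4+L^\infty(G))\eta'$. Choose $\eta'$ to make this at most $\eta$. The margin is then at least $\frac12-2\eta=(3-12\eta)\rho$, which exceeds $K\rho$ for small $\eta$. ∎
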